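# Sensitivity to Return Times in Large Assemble-To-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assemble-to-order systems with partial order service and joint returns when demand rates and capacities grow in proportion and every item type is overloaded. Each type alone is an Erlang loss system, and we ask whether order fill rates inherit its insensitivity to the return time distribution. For all return times with a density and a given mean, the stationary stock levels have the same limit, described by a unique fixed point. For constant return times, the limit is given by infinite tandems of queues with shared clocks. We compare the two limits for two symmetric item types, each demanded without the other a fraction $\varepsilon$ of the time. As $\varepsilon\to0$, the gap between the limiting fill rates of one item and of the pair is asymptotic to an explicit multiple of $\varepsilon^{1/2}$ in the first case. In the second case it is of order $\varepsilon^{2/3}$, up to a logarithmic factor.

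## 1 Introduction

Loss systems are often modeled with exponential holding times. This costs nothing when the stationary occupancy is *insensitive*, that is, when it depends on the holding time only through its mean. Two classical examples are:

- the Erlang loss system (Sevastyanov, 1957);
- loss networks, which are Assemble-To-Order (ATO) systems with total order service and joint returns (Kelly, 1991).

We consider ATO systems with *partial* order service (POS) and joint returns, also known as the service tools model. A customer asks for a set of items, borrows those in stock, and later brings them back together.

Vliegen and van Houtum (2009) introduced this model with constant return times. They found numerically that it is almost insensitive, and built Markovian approximations on that observation. Bušić et al. (2012) proved bounds for the exponential model. Bušić and Coupechoux (2014) developed exact simulation methods for it. Their main obstacle is that the stock levels do not form a Markov chain, since one must remember which items left together.

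This memory is lost or kept in different ways under different return times. We ask what remains of it at large capacities, and whether the exponential model then gives the right answer. We let demand rates and capacities grow in proportion, with each type overloaded. The answer has two parts:

- For return times with a density, the stock levels converge to the stationary law of a Markov chain whose rates solve a fixed point equation. The solution is unique and does not depend on the density.
- For constant return times, the limit is in general different. For two nearly always jointly demanded types, the exponential model overestimates the probability that exactly one is in stock by an unbounded factor.

Table 1 summarizes the results. The quantity $\Delta(\varepsilon)$ is defined in Section 2.2, and $u$ is the limiting fill rate of a single item.

| Return time | Limit of the stock levels | $\Delta(\varepsilon)$ as $\varepsilon\to0$ (two symmetric types) |
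|---|---|---|
| With a density | Shelf chain at its fixed point (Theorem 3) | $\sim(1-u)\sqrt{u\varepsilon}$ (Theorem 4) |
| Constant | Coupled tandems (Theorem 8) | Between $c\,\varepsilon^{2/3}$ and $K\varepsilon^{2/3}\log^{5/3}(1/\varepsilon)$ (Theorem 9) |

*Table 1: Large overloaded ATO-POS systems with joint returns.*

The scaling is that of Kelly (1986). Hunt and Kurtz (1994) showed that in Markovian loss networks the free capacity is then a fast process that can be averaged, and we use this idea. For partial order service we know of no earlier limit theorem, and of no proof of insensitivity or of its failure at large capacities.

The exponent $2/3$ comes from the Kardar–Parisi–Zhang (KPZ) scaling of queues in tandem. Ganguly and Hammond (2024) and Ahlberg et al. (2026) studied how geodesics and passage times in last passage percolation react to resampling of the noise. Theorem 9 concerns a local quantity instead: whether one queue of a stationary tandem is empty. To our knowledge its exponent is new in that setting too.

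Two auxiliary estimates, Lemmas 5 and 6, are versions for Poisson clocks of known bounds in exponential last passage percolation. These are the exit point bound of Emrah et al. (2023) and the coalescence bounds of Basu et al. (2019) and Seppäläinen and Shen (2020). We prove the versions we need by the methods of Emrah et al. (2023) and Balázs et al. (2020).

Section 2 describes the model. Section 3 treats return times with a density. Sections 4 and 5 treat constant return times, and Section 6 concludes. The auxiliary estimates are proved in the appendices.

## 2 ATO-POS with joint returns and general return times

### 2.1 Model description

Let $\mathcal I=\{1,\dots,I\}$ be the set of item types, with $C_i$ items of type $i$. For each nonempty $A\subset\mathcal I$, customers asking for one item of each type in $A$ arrive as a Poisson process of rate $N\lambda_A$. These processes are independent. Each customer takes the requested items that are available and returns them together. Return times are i.i.d., with a law $G$ on $(0,\infty)$ of mean $1$.

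For nonempty $S\subset \mathcal I$, set $\Lambda_S=\sum_{A\supset S}\lambda_A$, and assume $\Lambda_i:=\Lambda_{\{i\}}>0$. We keep $I$, the $\lambda_A$ and $G$ fixed, and assume throughout that

$$N\to\infty,\qquad \frac{C_i}{N\Lambda_i}\to u_i\in(0,1)\quad\text{for all } i. \tag{1}$$

The system is empty whenever the infinite server queue fed by the same customers is empty. It therefore has a unique stationary version, which is a function of the past customers. Let $Z_i(t)$ be the number of type $i$ items in stock in this version. The order fill rate of $A$ is $\mathbb P(Z_i(0)>0\ \forall i\in A)$.

**Marginals.** Type $i$ alone is an M/G/$C_i$/$C_i$ system. By Sevastyanov (1957), $C_i-Z_i(0)$ is Poisson with parameter $N\Lambda_i$, conditioned to be at most $C_i$. Given this number, the ages of the loans are i.i.d. with density $\bar G(s)=G((s,\infty))$. In particular $Z_i(0)$ converges to the law $\mathrm{Geo}(u_i)$, which gives mass $(1-u_i)u_i^k$ to $k\ge0$.

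### 2.2 Nearly joint demands

To compare return time distributions, we use the system

$$I=2,\qquad \lambda_{\{1,2\}}=1-\varepsilon,\qquad \lambda_{\{1\}}=\lambda_{\{2\}}=\varepsilon,\qquad u_1=u_2=u .$$

We set

$$\Delta(\varepsilon)=\lim_{N\to\infty}\mathbb P(Z_1(0)>0,\ Z_2(0)=0).$$

The limit exists in the two cases we study, by Theorems 3 and 8. The limiting fill rate is $u$ for one item and $u-\Delta(\varepsilon)$ for the pair. In estimates for this system, $c$ and $K$ denote positive constants that depend only on $u$ and may change from line to line.

## 3 Return times with a density

### 3.1 The shelf chain

Let $e_A\in\mathbb N^I$ be the indicator vector of $A$. For a nonnegative vector $n=(n_B)_{\emptyset\ne B\subset\mathcal I}$, the *shelf chain* on $\mathbb N^I$ has transitions

$$z\to z+e_B\ \text{ at rate } n_B,\qquad z\to(z-e_A)^+\ \text{ at rate }\lambda_A .$$

Let $P^n_t$ be its semigroup, and set $m_S(n)=\sum_{B\supset S}n_B$. Coordinate $i$ is an M/M/1 queue with rates $m_{\{i\}}(n)$ and $\Lambda_i$. Define

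$$\mathcal P=\{n\ge0:\ m_{\{i\}}(n)=u_i\Lambda_i\ \forall i\},\qquad \mathcal K=\{n\ge0:\ m_{\{i\}}(n)\le\tfrac{1+u_i}2\Lambda_i\ \forall i\}.$$

Two copies driven by the same events agree in coordinate $i$ once the larger one has emptied. Hence for $n\in\mathcal K$ there is a unique stationary law $\pi_n$, and for each $z$,

$$\sup_{n\in\mathcal K}\|P^n_t(z,\cdot)-\pi_n\|_{TV}\to0\quad\text{as } t\to\infty. \tag{2}$$

It follows that $\pi_n$ is continuous in $n$.

In state $z$, the set $B$ is borrowed at rate $a_B(z)$, the sum of $\lambda_A$ over those $A$ with $\{i\in A:z_i>0\}=B$. Put $\Phi_B(n)=\pi_n(a_B)$. Then

$$m_S(\Phi(n))=\Lambda_S\,\pi_n(z_i>0\ \forall i\in S), \tag{3}$$

so $\Phi$ maps $\mathcal P$ into itself. At a fixed point, each set is returned at the rate at which it is borrowed.

### 3.2 Uniqueness of the fixed point

**Lemma 1.** *Let $n,n'\in\mathcal P$ and $|S|\ge2$. Suppose that $m_{S'}(n)=m_{S'}(n')$ for all nonempty $S'\subsetneq S$, and let $\delta=m_S(n')-m_S(n)$. If $\delta=0$, then $m_S(\Phi(n'))=m_S(\Phi(n))$. If $\delta>0$, then*

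$$0\le m_S(\Phi(n'))-m_S(\Phi(n))<\delta .$$

*Proof.* The coordinates in $S$ form a shelf chain whose return rates are determined by $(m_{S'})_{S'\subset S}$. This settles the case $\delta=0$ and lets us assume $S=\mathcal I$.

By Möbius inversion, $n'_B-n_B=(-1)^{|S\setminus B|}\delta$. The generators $Q,Q'$ therefore satisfy

$$(Q'-Q)\varphi(z)=\delta\sum_{B\subset S}(-1)^{|S\setminus B|}\varphi(z+e_B),$$

where the sum includes $B=\emptyset$. Let $f(z)=\prod_i\mathbf 1\{z_i>0\}$. Since $\pi_{n'}Q'=0$,

$$\pi_{n'}(f)-\pi_n(f)=\int_0^\infty\pi_{n'}\big((Q'-Q)P^n_tf\big)\,dt .$$

Run two chains $Y,Y^+$ with parameter $n$ and the same events, from $Y(0)\sim\pi_{n'}$ and $Y^+(0)=Y(0)+e_S$. Each coordinate evolves autonomously, so the alternating sum factorizes. The integrand equals

$$\delta\,\mathbb E\prod_i\big(\mathbf 1\{Y_i^+(t)>0\}-\mathbf 1\{Y_i(t)>0\}\big)=\delta\,\mathbb P\big(Y(t)=0,\ Y^+(t)=e_S\big).$$

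By (3), the difference in the lemma is thus $\delta$ times the expected number of demands for $S$ that find the state $(0,e_S)$. There is at most one such demand, since $Y=Y^+$ afterwards.

With positive probability there is none. Indeed, fix $i$ and note that $n_{S\setminus\{i\}}\ge\delta$. So the first events may be $Y_i(0)+1$ returns of $S\setminus\{i\}$, followed by $Y_i(0)+1$ demands containing $i$. None of these demands finds $Y=0$, and after them $Y_i^+=Y_i$ forever. ∎

**Proposition 2.** *The map $\Phi$ has a unique fixed point $n^*$ in $\mathcal P$.*

*Proof.* Existence follows from Brouwer's theorem. By Lemma 1 and induction on $|S|$, two fixed points have the same $m_S$ for all $S$. ∎

### 3.3 Limit of the stock levels

**Theorem 3.** *Assume (1). If $G$ has a density, then $Z(0)$ converges in law to $\pi_{n^*}$. This law depends only on $(\lambda_A)$ and $(u_i)$.*

*Proof.* Let $g$ be the density and $h=g/\bar G$ the hazard rate. Let $\mathcal F_t$ be generated by the arrivals and returns up to time $t$. The $\mathcal F_t$-intensity $r_B(t)$ of returns of $B$ is the sum of $h(\text{age})$ over the customers holding exactly $B$. Define

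$$\nu_B(t)=\int_0^\infty g(s)\,a_B(Z(t-s))\,ds .$$

The process $\nu$ is stationary and bounded. Since translation is continuous in $L^1$, it has a deterministic modulus of continuity that does not depend on $N$.

*Step 1: the return rates.* We claim that

$$\mathbb E|r_B(0)/N-\nu_B(0)|\to0. \tag{4}$$

A customer who arrives at time $-s$, takes $B$ and has return time $\sigma$ contributes $h(s)\mathbf 1\{\sigma>s\}$ to $r_B(0)$. In the filtration that reveals return times on arrival, the compensator of this sum is $N\nu_B(0)$.

Let $\lambda=\sum_A\lambda_A$, and split $h$ according to whether $h\le M$. After division by $N$, the first compensated sum has variance at most $\lambda M/N$. The second has $L^1$ norm at most $2\lambda\int g\,\mathbf 1\{h>M\}$. Letting $N$ and then $M$ tend to infinity proves (4).

The ages of the type $i$ loans are i.i.d. with density $\bar G$, and $\int h\bar G=1$. The law of large numbers gives $\sum_{B\ni i}r_B(0)/N\to u_i\Lambda_i$ in probability. So the distance from $\nu(0)$ to $\mathcal P$ tends to $0$ in probability.

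*Step 2: local equilibrium.* Fix a bounded function $\varphi$, and extend $n\mapsto\pi_n(\varphi)$ to a bounded continuous function outside $\mathcal K$. Fix $T$, and let $t_0=-T/N$ and $n=\nu(t_0)$. For $0\le s\le T$, the process $P^n_{T-s}\varphi(Z(t_0+s/N))$ has drift at most

$$2\|\varphi\|_\infty\sum_B|r_B(t_0+s/N)/N-n_B|$$

in absolute value. By (4) and the continuity of $\nu$,

$$\mathbb E[\varphi(Z(0))\mid\mathcal F_{t_0}]-P^n_T\varphi(Z(t_0))\to0\quad\text{in }L^1 .$$

Since $Z(t_0)$ is tight, (2) gives

$$\lim_{T\to\infty}\limsup_{N\to\infty}\ \mathbb E\big|\mathbb E[\varphi(Z(0))\mid\mathcal F_{-T/N}]-\pi_{\nu(0)}(\varphi)\big|=0. \tag{5}$$

*Step 3: identification.* The variables $a_B(Z(t))-\mathbb E[a_B(Z(t))\mid\mathcal F_{t-T/N}]$ are bounded, and orthogonal at times more than $T/N$ apart. Their integral against $g$ therefore tends to $0$ in $L^2$. With (5), this yields

$$\mathbb E\Big|\nu(0)-\int_0^\infty g(s)\,\Phi(\nu(-s))\,ds\Big|\to0 .$$

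Let $\nu^\infty\in\mathcal P$ be a subsequential limit in law of $\nu(0)$. The triangle inequality and stationarity give, for every $S$,

$$\mathbb E|m_S(\nu^\infty)-m_S(n^*)|\le\mathbb E|m_S(\Phi(\nu^\infty))-m_S(\Phi(n^*))| .$$

By Lemma 1 and induction on $|S|$, this forces $m_S(\nu^\infty)=m_S(n^*)$ almost surely. Hence $\nu(0)\to n^*$ in probability, and (5) concludes the proof. ∎

For exponential returns, $r_B$ is the number of customers holding $B$. The proof thus shows that the full state of the chain of Bušić and Coupechoux (2014), divided by $N$, converges to $n^*$.

### 3.4 Nearly joint demands

**Theorem 4.** *In the system of Section 2.2, if $G$ has a density, then $\Delta(\varepsilon)\sim(1-u)\sqrt{u\varepsilon}$ as $\varepsilon\to0$.*

*Proof.* We have $n^*_{\{1\}}=n^*_{\{2\}}=\alpha$ and $n^*_{\{1,2\}}=u-\alpha$ for some $\alpha$. The fixed point equation $u-\alpha=(1-\varepsilon)(u-\Delta)$ reads

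$$\alpha=\varepsilon u+(1-\varepsilon)\Delta. \tag{6}$$

Write $\pi=\pi_{n^*}$ and $p=\pi(z_1\ne z_2)\ge\Delta$. The function $(z_1-z_2)^+$ has zero mean drift under $\pi$, which gives

$$\Delta=\alpha(1-p)+\varepsilon\,\pi(z_1=z_2>0).$$

Combining this with (6),

$$\alpha p=\varepsilon\big(u-\Delta+\pi(z_1=z_2>0)\big)=\varepsilon\,(2u+O(p)). \tag{7}$$

Since $\alpha\le\varepsilon u+p$, it follows that $\alpha\to0$.

Let $Q$ be the generator, and $Q_0$ the generator for $\alpha=\varepsilon=0$. The function

$$V(z)=\mathbf 1\{z_1\ne z_2\}\,\frac{\max(z_1,z_2)}{1-u}$$

satisfies $Q_0V=-\mathbf 1\{z_1\ne z_2\}$. Therefore $p=\pi((Q-Q_0)V)$.

On the diagonal, $(Q-Q_0)V(z)=2\alpha(z_1+1)/(1-u)+O(\varepsilon z_1)$. Elsewhere it is $O((\alpha+\varepsilon)(1+z_1+z_2))$. The marginals of $\pi$ are $\mathrm{Geo}(u)$, so the Cauchy–Schwarz inequality gives

$$p=\frac{2\alpha}{(1-u)^2}+O\big(\varepsilon+(\alpha+\varepsilon)\sqrt p\big).$$

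By (6), $\varepsilon\le\alpha/u$, so $p=O(\alpha)$. Then (7) gives $\varepsilon=O(\alpha^2)$, and so $p\sim2\alpha/(1-u)^2$. Using (7) again, $\alpha^2\sim(1-u)^2u\varepsilon$. Finally $\Delta\sim\alpha$ by (6). ∎

## 4 Constant return times

Assume now that all return times equal $1$. An item borrowed at time $x+t/N$ comes back at time $x+1+t/N$. If we view the stock near time $x\in\mathbb Z$ as queue number $x$, the item has moved from queue $x$ to queue $x+1$.

### 4.1 An infinite tandem

Let $\omega$ be a Poisson process of intensity $1$ on $\mathbb Z\times\mathbb R$, whose points we call *rings*. At a ring $(x,t)$, one item moves from site $x$ to site $x+1$, provided site $x$ is not empty. Changing the intensity amounts to a change of time scale.

Over a bounded time interval, infinitely many sites to the left have no ring. So the evolution from any initial state is well defined, and each site depends on only finitely many others. Running two states with the same rings preserves their order and does not increase their $\ell^1$ distance.

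By Burke's theorem, the stationary tandems on the sites $x\geq -k$ fed by a Poisson process of rate $u<1$ are consistent in $k$. They define a stationary process $(z_x(t))_{x\in\mathbb Z,t\in\mathbb R}$, the *tandem of load $u$*, such that:

- **(B1)** the $z_x(s)$, $x\in\mathbb Z$, are i.i.d. $\mathrm{Geo}(u)$ and independent of the rings after time $s$;
- **(B2)** the moves into site $x$ form a Poisson process of rate $u$, independent of the rings at sites $\ge x$.

**Heights.** Define $H$, up to an additive constant, by $H(x-1,t)-H(x,t)=z_x(t)$, with $H(x,\cdot)$ increasing by one at each move out of $x$. A ring at $x$ replaces $H(x)$ by $\min(H(x)+1,H(x-1))$.

Fix $s<t$. A *path* is a nondecreasing map $\gamma:[s,t]\to\mathbb Z$, and its cost is the number of rings on its graph. Let $L(y,x)$ be the least cost of a path from $y$ to $x$, with $L(y,x)=\infty$ if $y>x$. Induction over the rings gives the usual formula

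$$H(x,t)=\min_y\,[H(y,s)+L(y,x)]. \tag{8}$$

We call the minimizers the *roots* of $x$, and write $R(x)$ for the largest one.

**Monotonicity.** Taking the pointwise minimum and maximum of two paths shows that

$$L(y,x)+L(y',x')\le L(y,x')+L(y',x)\qquad(y\le y',\ x\le x'). \tag{9}$$

Hence $R$ is nondecreasing. For $t-s=T$, set

$$q(T)=\mathbb P(R(x)=0\text{ for some }x)=\mathbb P(R(-1)\ne R(0)).$$

The two probabilities agree by translation invariance, because each value of $R$ has exactly one leftmost preimage.

The next two lemmas are proved in Appendices A and B.

**Lemma 5.** *For $t-s=T\ge1$ and $0<k\le cT$,*

$$\mathbb P\big(x\text{ has a root }y\text{ with }|x-y-(1-u)^2T|\ge k\big)\le2e^{-ck^3/T^2}.$$

*The constant $c$ is uniform for $u$ in compact subsets of $(0,1)$.*

**Lemma 6.** *For $T\ge2$, we have $q(T)\le KT^{-2/3}(\log T)^{2/3}$.*

We also need that the tandem is determined by its rings. This is a form of the coupling result of Mountford and Prabhakar (1995).

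**Lemma 7.** *The variable $z_0(0)$ is almost surely a function $\zeta(\omega)$ of the rings before time $0$.*

*Proof.* Let $u<w<1$. At time $-T$, start a second tandem $z'$ from an independent i.i.d. $\mathrm{Geo}(w)$ state, and use the same rings. By Lemma 5, with probability tending to $1$ as $T\to\infty$, we have $y:=R(0)\le y':=R'(-1)$. Then (8) and (9) give

$$z_0(0)\le L(y,-1)-L(y,0)\le L(y',-1)-L(y',0)\le z'_0(0).$$

Hence

$$\limsup_{T\to\infty}\mathbb E|z_0'(0)-z_0(0)|\le\frac w{1-w}-\frac u{1-u},$$

which is small for $w$ close to $u$. Fixing the auxiliary initial state by Fubini's theorem, we see that $z_0(0)$ is an $L^1$ limit of functions of the past rings. ∎

### 4.2 Limit of the stock levels

Let $(\omega_A)$ be independent Poisson processes on $\mathbb Z\times\mathbb R$ with intensities $\lambda_A$. Let $z^i$ be the tandem of load $u_i$ driven by $\bigcup_{A\ni i}\omega_A$. Lemma 7 makes the joint law of the $z^i$ well defined.

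**Theorem 8.** *Assume (1). If all return times equal $1$, then $Z(0)$ converges in law to $(z^i_0(0))_{i\in\mathcal I}$.*

*Proof.* Consider the box $\{-k,\dots,0\}\times[-T,0]$, with $N>T$. Regard a demand for $A$ at time $x+t/N$ as a point $(x,t)$ of $\omega_A$. In the box, these points have exactly the required joint law.

Fix $i$ and $\delta>0$. By Lemma 7, there are $k$ and a function $F$ of the rings in $\{-k,\dots,0\}\times[-k,0]$ such that $\mathbb P(z_0^i(0)\ne F)<\delta$. It suffices to show that $\mathbb P(Z_i(0)\ne F)<4\delta$ for large $N$.

In the box, $Z_i(x+t/N)$ evolves as a tandem of $k+1$ queues. Its input consists of the returns during $(-k-T/N,-k]$. These are determined by the residual loan times at time $-k-T/N$, which are i.i.d. uniform on $(0,1)$ given their number. The input is thus independent of the rings in the box. It converges in total variation to a Poisson process of rate $u_i\Lambda_i$. By (B2), the input and rings converge jointly, in total variation, to those of $z^i$.

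Let $f_T$ be the final content of site $0$ when this finite tandem starts empty at time $-T$. The true contents at time $-T$ are tight, uniformly in $T$ and $N$. The finite tandem is monotone, and with Poisson input it empties from any given state. Hence, for $T\ge k$ large and then $N$ large,

$$\mathbb P(z_0^i(0)\ne f_T)<\delta\quad\text{and}\quad\mathbb P(Z_i(0)\ne f_T)<\delta$$

in the respective models. So $\mathbb P(f_T\ne F)$ is below $2\delta$ in the limit model, and below $3\delta$ for large $N$. The claim follows. ∎

## 5 Bounds for nearly joint demands with constant return times

**Theorem 9.** *In the system of Section 2.2, if all return times equal $1$, then for all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{2/3}\le\Delta(\varepsilon)\le K\varepsilon^{2/3}\big(\log(1/\varepsilon)\big)^{5/3}.$$

Let $\omega^0,\eta^1,\eta^2$ be independent Poisson processes on $\mathbb Z\times\mathbb R$, with intensities $1-\varepsilon,\varepsilon,\varepsilon$. By Theorem 8,

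$$\Delta=\mathbb P\big(\zeta(\omega^0\cup\eta^1)>0,\ \zeta(\omega^0\cup\eta^2)=0\big).$$

### 5.1 Upper bound

Let $\omega_T$ consist of $\omega^0$, the points of $\eta^1$ up to time $-T$, and the points of $\eta^2$ after time $-T$. This is a Poisson process of intensity $1$. Put

$$d(T,T')=\mathbb E|\zeta(\omega_T)-\zeta(\omega_{T'})|,\qquad T_j=2^j/\varepsilon .$$

We have $\zeta(\omega_0)=\zeta(\omega^0\cup\eta^1)$. Since $\zeta$ can be approximated by functions of the rings in a bounded box, $\zeta(\omega_T)\to\zeta(\omega^0\cup\eta^2)$ in probability as $T\to\infty$. Therefore

$$\Delta\le d(0,T_0)+\sum_{j\ge0}d(T_j,T_{j+1}). \tag{10}$$

We first bound the effect of recent rings, one ring at a time.

**Lemma 10.** $d(0,T_0)\le K\varepsilon^{2/3}(\log(1/\varepsilon))^{2/3}$.

*Proof.* The two tandems have the same state at time $-T_0$. Compare each with the tandem run from that state using only $\omega^0$. Add the missing rings one at a time, in the order of independent uniform labels. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives

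$$d(0,T_0)\le2\int_{1-\varepsilon}^1d\beta\int_0^{T_0}dt\ \sum_x\mathbb E_\beta|D_{(x,-t)}z_0(0)| .$$

Here $D_p$ is the change caused by adding a ring at $p$, and under $\mathbb E_\beta$ the rings after time $-T_0$ have intensity $\beta$. Property (B1) holds for every $\beta$.

By translation invariance, the sum equals $\mathbb E_\beta\sum_x|D_{(0,-t)}z_x(0)|$. The added ring moves at most one item, so $\sum_x|D_{(0,-t)}z_x(0)|\le2$. Among the heights at time $-t$, it can only raise $H(0,-t)$. By (8), it has no effect at time $0$ unless $0$ is the only root of some site. So the expectation is at most $2q(\beta t)$, and Lemma 6 gives

$$d(0,T_0)\le K\varepsilon T_0^{1/3}(\log T_0)^{2/3}.\qquad∎$$

For older rings we use the cancellation between $\eta^1$ and $\eta^2$.

**Lemma 11.** *For $T\ge1/\varepsilon$, we have $d(T,2T)\le K(\varepsilon T)^{1/2}\,T^{-2/3}(\log T)^{5/3}$.*

*Proof.* Let $H,H'$ be the heights for $\omega_T,\omega_{2T}$, taken equal at time $-2T$. Set $\theta(x)=H(x,0)-H'(x,0)$. This sequence is stationary in $x$, and

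$$d(T,2T)=\mathbb E|\theta(0)-\theta(-1)| .$$

*Step 1: $\theta$ is small.* We use the following consequence of Wu (2000, Proposition 3.1). Let $F$ be an integrable function of a Poisson process with intensity measure $\mu$. If $|D_pF|\le1$ and $\int|D_pF|^2\mu(dp)\le\sigma^2$, then

$$\mathbb P(|F-\mathbb EF|>r)\le2\exp\big(-\tfrac r2\log(1+r/\sigma^2)\big).$$

Condition on everything except $\eta^1$ and $\eta^2$ on the time interval $(-2T,-T]$. Then $H(x,0)=F(\eta^1)$ and $H'(x,0)=F(\eta^2)$ for the same function $F$. By (8), $D_pF\in\{0,1\}$, and $D_pF=0$ off an optimal path. So we may take $\sigma^2=\varepsilon T\ge1$, and obtain

$$\mathbb P\big(|\theta(x)|>2s\sqrt{\varepsilon T}\big)\le4e^{-s/3}\qquad(s\ge1).$$

Thus any event $E$ of probability at most $p\le1$ satisfies

$$\mathbb E[|\theta(x)|;E]\le K\sqrt{\varepsilon T}\,p\log(e/p). \tag{11}$$

*Step 2: $\theta$ is monotone on long intervals.* After time $-T$ the two tandems use the same rings, hence the same $L$. Let $R,R'$ be their root maps over $[-T,0]$. Call $x$ a *break* if $R(x-1)\ne R(x)$ or $R'(x-1)\ne R'(x)$. This has probability at most $2q(T)$.

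On an interval where $R\equiv a$ and $R'\equiv b$, we have $\theta(x)=\text{const}+L(a,x)-L(b,x)$. By (9), this is monotone in $x$. Consequently

$$\sum_{x=1}^M|\theta(x)-\theta(x-1)|\le|\theta(0)|+|\theta(M)|+2\sum_{\substack{1\le x\le M\\ x\text{ a break}}}\big(|\theta(x-1)|+|\theta(x)|\big).$$

Take expectations, divide by $M$ and let $M\to\infty$:

$$d(T,2T)\le2\,\mathbb E\big[|\theta(-1)|+|\theta(0)|;\ 0\text{ is a break}\big].$$

Now apply (11) and Lemma 6. ∎

By Lemma 11, the series in (10) is at most

$$K\varepsilon^{2/3}\sum_{j\ge0}2^{-j/6}\big(j+\log(1/\varepsilon)\big)^{5/3}.$$

With Lemma 10, this proves the upper bound in Theorem 9.

### 5.2 Lower bound

Let $T=1/\varepsilon$ and $\ell=\kappa T^{2/3}$, where $\kappa=\kappa(u)$ is chosen below. Take $\varepsilon$ small enough that $\ell\le T$. Let $M^i$ be the number of moves out of site $0$ during $(T,T+\ell]$ in the tandem driven by $\omega^0\cup\eta^i$.

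Moves out of site $0$ that occur in only one of the two tandems have rate $2(1-\varepsilon)\Delta+2\varepsilon u$. Hence

$$\mathbb P(M^1\ne M^2)\le2\ell(\Delta+\varepsilon u). \tag{12}$$

We show that the left side is bounded away from zero.

**A common initial state.** Given $\omega^0$, the variables $M^1,M^2$ are i.i.d., so

$$\mathbb P(M^1=M^2)=\sum_j\mathbb E\big[\mathbb P(M^1=j\mid\omega^0)^2\big].$$

By Jensen's inequality, this can only increase if we also condition on $\eta^1$ before time $0$. So for a lower bound on $\mathbb P(M^1\ne M^2)$, we may start both tandems at time $0$ from the same i.i.d. $\mathrm{Geo}(u)$ state. Let $H^1,H^2$ be their heights. Let $H^0$ be the height obtained from this state with the rings $\omega^0$ alone.

**Two disjoint paths.** Choose optimal paths $\gamma,\gamma'$ from time $0$ for $H^0(0,T)$ and $H^0(0,T+\ell)$, as functions of the initial state and $\omega^0$. If their graphs meet, their initial parts can be exchanged, so the two endpoints have a common root.

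In Lemma 5, the two sets of roots are centered at distance $(1-u)^2(1-\varepsilon)\ell$ from each other. For $\varepsilon$ small, the lemma bounds the probability of a common root by $4e^{-c\kappa^3}$. We fix $\kappa$ so that this is at most $u/2$.

**Pivotal points.** Let $\Pi$ be the set of points of $\mathbb Z\times(0,T]$ where one added ring raises $H^0(0,T)$. It lies on the graph of $\gamma$, so its length $|\Pi|$ is at most $T$. At ring intensity $\beta$, the mean of $H(0,T)-H(0,0)$ is $\beta uT$, by (B2). Russo's formula for Poisson processes identifies the derivative in $\beta$ with $\mathbb E|\Pi|$. Hence $\mathbb E|\Pi|=uT$.

Suppose that $\gamma$ and $\gamma'$ are disjoint. Consider the event that $\eta^1$ has a point in $\Pi$ and none on $\gamma'$, while $\eta^2$ has no point on $\gamma$ or $\gamma'$. Its conditional probability is at least

$$(1-e^{-\varepsilon|\Pi|})\,e^{-\varepsilon(3T+2\ell)}\ge\frac{e^{-5}|\Pi|}{2T}.$$

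On this event,

$$H^1(0,T)>H^0(0,T)=H^2(0,T),\qquad H^1(0,T+\ell)=H^0(0,T+\ell)=H^2(0,T+\ell),$$

so $M^1\ne M^2$. Therefore

$$\mathbb P(M^1\ne M^2)\ge\frac{e^{-5}}{2T}\Big(uT-\frac u2T\Big)=\frac{e^{-5}u}4 .$$

With (12), this gives $\Delta\ge c\,\varepsilon^{2/3}-\varepsilon u$ and completes the proof of Theorem 9. ∎

## 6 Further remarks and conclusions

In the overloaded regime (1), exponential return times give the correct limiting fill rates for every return time with a density and the same mean. They do not do so for constant return times. In the system of Section 2.2, the ratio of the two values of $\Delta(\varepsilon)$ is $\varepsilon^{-1/6+o(1)}$. Replacing a constant by an Erlang distribution with any fixed number of phases does not reduce this error.

Both values of $\Delta$ are small, and their ratio grows slowly. The result is therefore compatible with the numerical observations of Vliegen and van Houtum (2009) on finite systems.

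The exponents extend to larger kits. Suppose that $\lambda_{\mathcal I}=1-\varepsilon$, that $\lambda_{\{i\}}=\varepsilon$ and $u_i=u$ for all $i$, and that there are no other demands. Any two types then form the system of Section 2.2. So the limiting fill rate of the kit lies between $u-(I-1)\Delta(\varepsilon)$ and $u-\Delta(\varepsilon)$.

We always let $N\to\infty$ before $\varepsilon\to0$, and we give no rate of convergence in $N$. We have not treated critical load or other return times without a density. We expect that the logarithm in Theorem 9 can be removed, but have not proved it.

## A Proof of Lemma 5 (Location of the roots, Section 4.1)

We follow the method of Emrah et al. (2023). Take $s=0$, $x\ge0$ and $H(0,0)=0$. Start from independent contents with law $\mathrm{Geo}(v)$ on the sites $j\le0$ and $\mathrm{Geo}(w)$ on the sites $j\ge1$, coupled monotonically in $v$ and $w$. Let $H^{v,w}$ be the resulting value of $H(x,T)$. For $y\le0$, the height $H(y,0)$ depends only on $v$ and is nondecreasing in it. For $y\ge0$, it depends only on $w$ and is nonincreasing in it.

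Changing the parameter of the sites $1,\dots,x$ from $v$ to $w$ has likelihood ratio $\big(\frac{1-w}{1-v}\big)^x(w/v)^{-H(x,0)}$. When $w=v$, the increment $H(x,T)-H(x,0)$ is Poisson with mean $vT$. Hence

$$\mathbb E\,(w/v)^{H^{v,w}}=e^{\psi(\log w)-\psi(\log v)},\qquad\psi(r)=Te^r+x\log(1-e^r). \tag{13}$$

Note that $\psi''(\log p)=p\,\big(T-x/(1-p)^2\big)$. Let $\rho=c_1k/T$, with $c_1$ a small constant.

*Roots too far to the right.* By translation invariance, take $x=\lfloor(1-u)^2T-k\rfloor$. We must bound the probability of the event $E_+$ that $x$ has a root $y\ge0$ when $v=w=u$.

Put $w=ue^\rho$, $v_-=u$ and $v_+=ue^{2\rho}$. On $E_+$, a root $y\ge0$ persists when either parameter increases, so $H^{v_-,w}=H^{v_+,w}$. By the Cauchy–Schwarz inequality and (13),

$$\mathbb P(E_+)\le\mathbb E\,e^{\rho(H^{v_-,w}-H^{v_+,w})/2}\le\exp\tfrac12\big[2\psi(\log w)-\psi(\log v_-)-\psi(\log v_+)\big].$$

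For $c_1$ small, $\psi''\ge ck$ on $[\log v_-,\log v_+]$. So $\mathbb P(E_+)\le e^{-ck^3/T^2}$.

*Roots too far to the left.* Take $x=\lceil(1-u)^2T+k\rceil$, and let $E_-$ be the event that $x$ has a root $y\le0$. Put $v=ue^{-\rho}$, $w_+=u$ and $w_-=ue^{-2\rho}$. On $E_-$ we have $H^{v,w_+}=H^{v,w_-}$, so in the same way

$$\mathbb P(E_-)\le\exp\tfrac12\big[\psi(\log w_+)+\psi(\log w_-)-2\psi(\log v)\big].$$

Now $\psi''\le-ck$ on the relevant interval, which gives the same bound. ∎

## B Proof of Lemma 6 (Density of the roots, Section 4.1)

We adapt the random walk comparison of Balázs et al. (2020). It requires the following coupling, built from the two-class fixed point of Martin and Prabhakar (2010).

**Lemma 12.** *Let $0<v<w<1$. There is a law on pairs of states $(\xi^v,\xi^w)$, invariant when both evolve with the same rings, with i.i.d. $\mathrm{Geo}(v)$ and i.i.d. $\mathrm{Geo}(w)$ marginals, under which $(\xi^w_j)_{j\le0}$ is independent of $(\xi^v_j)_{j\ge1}$.*

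*Proof.* For a stationary queue with arrivals $X$ and rings $S$, let $D(X,S)$ be the departures. Let $U(X,S)$ be the union of the arrivals and the unused rings. For independent Poisson processes $X,S$, with $X$ slower than $S$, we use two facts.

1. $D(X,S)$ and $U(X,S)$ are independent Poisson processes with the rates of $X$ and $S$. Their past is independent of the current queue length. Indeed, in reversed time they are the arrivals and rings of the queue (O'Connell and Yor, 2002, Theorem 3).
2. For any slower arrival process $J$, we have pathwise $D(D(J,X),S)=D\big(D(J,U(X,S)),D(X,S)\big)$. This is due to Tsoucas and Walrand (1987); see Martin and Prabhakar (2010, Section 2.6).

Work on the sites $j>-M$, with rings $S_j$. Let $J_{-M},X_{-M}$ be Poisson processes of rates $v,w$, independent of each other and of the rings. Feed the $w$-tandem with $X_{-M}$, and the $v$-tandem with $D(J_{-M},X_{-M})$. Define

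$$X_j=D(X_{j-1},S_j),\qquad U_j=U(X_{j-1},S_j),\qquad J_j=D(J_{j-1},U_j).$$

By fact 2 and induction, the output of site $0$ in the $v$-tandem is $D(J_0,X_0)$. So $(\xi^v_j)_{j\ge1}$ at time $0$ is a function of the pasts of $J_{-M}$, $(U_j)_{-M<j\le0}$, $X_0$ and $(S_j)_{j\ge1}$. Applying fact 1 site by site, these pasts are independent of $(\xi^w_j)_{-M<j\le0}$ at time $0$.

Take a weak limit along a subsequence $M\to\infty$. The marginals and the independence are preserved. So is invariance, since over a bounded time each site depends on only finitely many others. ∎

*Proof of Lemma 6.* We may assume $T$ large. Take $s=0$, and set

$$a=(1-u)^2T,\qquad k=\lceil K_1T^{2/3}(\log T)^{1/3}\rceil,$$

with $K_1\ge1$ a large constant. Define $v<u<w$ by $(1-v)^2T=a+3k$ and $(1-w)^2T=a-3k$.

The reflection $(x,t)\mapsto(-x,T-t)$ maps paths to paths. Run the pair of Lemma 12 with the reflected rings, from an initial pair independent of everything else. By (8), this gives, for $p\in\{v,w\}$, terminal heights $\widehat W^p$ and functions

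$$W^p(y)=\min_{x'}\,[L(y,x')+\widehat W^p(x')].$$

The increments $b^p_j=W^p(j)-W^p(j-1)$ are i.i.d. $\mathrm{Geo}(p)$. The three sequences $(b^w_j)_{j\ge1}$, $(b^v_j)_{j\le0}$ and $z(0)$ are independent.

For $K_1$ large, Lemma 5 shows that the following hold outside an event of probability at most $1/T$:

- $R(\lfloor a-k\rfloor)<0<R(\lceil a+k\rceil)$;
- for $1\le y\le k$, the minimizers $x'$ for $W^w(y)$ are less than $a-k$;
- for $-k\le y\le-1$, the minimizers $x'$ for $W^v(y)$ are greater than $a+k$.

Suppose these hold and $R(x)=0$. Then $|x-a|<k$. For $0<|y|\le k$, take $p=w$ if $y>0$ and $p=v$ if $y<0$, and let $x'$ be a minimizer for $W^p(y)$. In both cases (9) gives

$$L(y,x)-L(0,x)\le L(y,x')-L(0,x')\le W^p(y)-W^p(0).$$

Since $0$ is a root of $x$, the left side is at least $H(0,0)-H(y,0)$. Thus, for all $1\le l\le k$,

$$\sum_{j=1}^l\big(b^w_j-z_j(0)\big)\ge0\qquad\text{and}\qquad\sum_{j=1-l}^0\big(z_j(0)-b^v_j\big)\ge0 .$$

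These are two independent random walks. Each has drift $O(k/T)$, variance bounded below and bounded third moments.

Let $\Sigma_l$ be either walk, and $p_l$ the probability that it stays nonnegative for $l$ steps. Put $m=\lfloor(T/k)^2\rfloor\le k$. The Berry–Esseen theorem gives

$$\mathbb P(\Sigma_l\ge0)\le\tfrac12+K\big(l^{-1/2}+(l/m)^{1/2}\big).$$

Sparre Andersen's identity (Feller, 1971, Section XII.7), at $r=1-1/m$, then gives

$$\frac{m\,p_m}4\le\sum_{l\ge0}p_lr^l=\exp\sum_{l\ge1}\frac{r^l}l\,\mathbb P(\Sigma_l\ge0)\le K\sqrt m .$$

So $p_k\le p_m\le Kk/T$. We conclude that

$$q(T)\le K(k/T)^2+1/T\le KT^{-2/3}(\log T)^{2/3}.\qquad∎$$
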